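\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Sym}{\operatorname{Sym}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Cubing the resolution:\\ multi-reference alignment with irregular sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In super-resolution multi-reference alignment, a signal of length $M$ is randomly shifted and then observed in noise at $L$ fixed positions. For equally spaced positions, the first three moments carry about $L^2/6$ parameters, and a prior is needed to identify the signal. We ask where the samples should be placed. For bandlimited signals (odd $M$) and almost every choice of $L\ge3$ positions, we prove that three moments determine almost every signal up to finitely many candidates exactly when $M\le\binom L3+3\binom L2+5$. No placement does better, and one additional sample makes the signal unique up to a shift. The resolution can therefore be cubed, without a prior, at the usual rate of $1/\mathrm{SNR}^3$ observations. With a fixed number $q\ge3$ of moments, the limit is $(1+o(1))L^q/q!$. If the samples must be entries of the discrete signal, an explicit set of $O(M^{1/3})$ entries determines almost every signal, and a set of $O(\sqrt M)$ entries permits its recovery from the moments in polynomial time.
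\end{abstract}

\section{Introduction}

\paragraph{Model.}
Let $x$ be a real signal with bandlimit $B\ge1$,
\[
x(t)=\sum_{k=-B}^{B}\hx_k e^{2\pi\iota kt},\qquad \hx_{-k}=\overline{\hx_k},\qquad t\in\R/\Z .
\]
It is equivalent to the vector of its $M=2B+1$ Nyquist samples $x[n]=x(n/M)$. Fix positions $t_1,\ldots,t_L\in\R/\Z$. We are given $N$ independent observations of the form
\begin{equation}\label{eq:model}
y[a]=x(t_a-s)+\varepsilon[a],\quad a=1,\ldots,L,\qquad s\sim\mathrm{Uniform}(G),\quad \varepsilon\sim\mathcal N(0,\sigma^2I).
\end{equation}
The positions and $\sigma$ are known and are the same for all observations, whereas the shifts are unknown. The group $G$ is either the grid $\Z_M=\{0,1/M,\ldots,(M-1)/M\}$ or the whole circle. The task is to estimate the orbit $Gx$.

\paragraph{Super-resolution.}
Bendory, Jaffe, Leeb, Sharon and Singer~\cite{BJLSS} studied~\eqref{eq:model} with $G=\Z_M$, $t_a=a/L$, and $L$ dividing $M$. In that setting the signal splits into $M/L$ interlaced sub-signals, and the data carry no information on how to put them together. They showed, by a computer verification for $L\le192$, that three moments identify generic sub-signals when $M$ is below roughly $L^2/6$. A prior then selects one arrangement. They summarized the result as squaring the resolution, and conjectured that $q$ moments reach lengths of order $L^{q-1}$.

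\paragraph{Connection with sampling theory.}
When the shifts are known, any $M$ distinct positions determine $x$, so equal spacing costs nothing. With unknown shifts it is wasteful. A third-order moment depends only on the shape of a triple of positions, and a regular pattern repeats a typical shape $L$ times. An irregular pattern has about $L^3/6$ different shapes. This raises the question of the present paper: \emph{what is the highest resolution that $L$ samples can deliver, if we may choose where to put them?}

Counting shapes gives only an upper bound. The resulting cubic equations depend on just $L$ design parameters, and there is no immediate reason for them to be independent.

\paragraph{Main contributions.}
We show that the count is attained exactly. Define
\begin{equation}\label{eq:Q}
\cQ(L):=\binom L3+3\binom L2+5\approx L^3/6 .
\end{equation}
The precise statements behind the next theorem are in Section~\ref{sec:analysis}.

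\begin{thm}[informal]
Let $G=\Z_M$ with $M$ odd, and let $L\ge4$. For almost every choice of positions, three moments determine almost every signal up to finitely many orbits if $M\le\cQ(L)$, and up to a single orbit if $M\le\cQ(L-1)$. In the latter case the orbit can be estimated consistently once $N/\sigma^6\to\infty$. If $M>\cQ(L)$, then for every choice of positions, almost every signal shares three moments with infinitely many orbits.
\end{thm}

For example, the guarantee of~\cite{BJLSS} for $L=15$ covers $M\le45$ and requires a prior. After an arbitrarily small generic perturbation of the positions, $15$ samples determine a generic signal of length $641$. We prove the analogous exact threshold for continuous shifts. For any fixed number $q\geq 3$ of moments and large $M$, we find the least possible $L$ to within five samples. We also show that positions off the grid are not essential: for large $M$, an explicit set of at most $22M^{1/3}$ entries of $x$ suffices. None of the proofs uses a computer.

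\paragraph{A polynomial-time algorithm.}
For equally spaced samples, a computational barrier at $L\approx M^{2/3}$ is conjectured in~\cite{BJLSS}. Section~\ref{sec:algorithm} shows that a different pattern avoids it. With about $6\sqrt M$ entries, almost every signal is recovered from its moments by solving one linear system.

\paragraph{Remark on terminology and notation.}
The terms ``generic'' and ``almost every'' exclude a set of Lebesgue measure zero. Statistical statements are for fixed $M$, $L$ and $\sigma\ge1$. We write $\iota=\sqrt{-1}$, and $[u^k]f$ for the coefficient of $u^k$ in $f$. A product of vectors denotes their symmetrized tensor product.

\section{Background on moments and sparse sampling}\label{sec:background}

Put $z_a=e^{2\pi\iota t_a}$ and $e_k=(z_1^k,\ldots,z_L^k)\in E:=\C^L$. The $d$-th moment of a noiseless observation is
\begin{equation}\label{eq:moments}
T_d(x)=\sum_{k_1+\cdots+k_d\equiv0}\hx_{k_1}\cdots\hx_{k_d}\,e_{k_1}\cdots e_{k_d}\in\Sym^dE .
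\end{equation}
Here $\equiv$ means congruence modulo $M$ for $G=\Z_M$, and equality for the circle. The cubic monomials in~\eqref{eq:moments} form the bispectrum of $x$.

Moments govern estimation at low SNR~\cite{APS18,BBKNPW,BNR,PWBRS}. After removing the known noise bias, one can estimate $T_1,\ldots,T_q$ with variance $O(\sigma^{2q}/N)$. The moment map is proper, since $T_2[1,1]=\sum_k|\hx_k|^2$. Hence, if these moments determine $Gx$, fitting them by least squares is consistent when $N/\sigma^{2q}\to\infty$. Conversely, if two signals share $T_1,\ldots,T_q$, the Kullback--Leibler divergence between their observation laws is $O(\sigma^{-2q-2})$~\cite{APS18,BBKNPW}. Two moments depend only on the mean and the power spectrum, so the rate $\sigma^6$ cannot be improved for generic signals. From now on we discuss moments only.

We use the framework of Bandeira et al.~\cite{BBKNPW}, which reduces recovery up to finitely many orbits to the rank of a Jacobian. Apart from~\cite{BJLSS}, the closest result is due to Bendory, Edidin and Kreymer~\cite{BEK}: a generic signal is determined by $M+1$ generic linear measurements of its bispectrum. The entries of $T_3$ are linear measurements of the bispectrum too, but they form an $L$-parameter family, to which that theorem does not apply. Other variants of the model delete entries of Boolean signals~\cite{APS17}, sub-sample at random~\cite{RBO}, or apply a projection that halves the dimension~\cite{BKBE,WW}.

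Irregular patterns are a classical tool in array processing. Nested arrays produce order $L^2$ distinct lags from $L$ sensors, and their multi-level versions do the same for higher cumulants~\cite{PV10,PV12}. Our patterns on the grid are nested arrays. Third-order statistics can also be reconstructed from compressed measurements by linear inversion~\cite{WT}. At our threshold this is impossible, since only about $M$ measurements of the $\Theta(M^2)$ bispectrum entries are available.

Several proof ideas come from other fields. Bounding a Jacobian rank by leading terms is in the spirit of~\cite{Draisma}. The two uniqueness arguments follow ideas from graph rigidity, due to Tanigawa~\cite{Tanigawa} and to Gortler, Healy and Thurston~\cite{GHT}. The algorithm linearizes rank-one conditions as in De Lathauwer~\cite{DL}; Weicht and Wein~\cite{WW} use this technique for dihedral and projected alignment.

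\section{Analysis}\label{sec:analysis}

The main results of this section are the following.

\begin{thm}\label{thm:main}
Let $G=\Z_M$, let $M\ge3$ be odd, and let $L\ge3$.
\begin{enumerate}
\item If $M>\cQ(L)$, then for all positions and almost every $x$, infinitely many orbits have the same first three moments as $x$.
\item If $M\le\cQ(L)$, then for almost all positions and almost every $x$, only finitely many orbits do.
\item If $L\ge4$ and $M\le\cQ(L-1)$, then for almost all positions and almost every $x$, only $Gx$ does.
\end{enumerate}
For continuous shifts, the same statements hold with $\cQ-1$ in place of $\cQ$.
\end{thm}

\begin{thm}\label{thm:higher}
Fix $q\ge3$, let $M\ge3$ be odd, and let $G$ be either group. If $M>\binom{L+q}{q}$, then for all positions, almost every $x$ shares its first $q$ moments with infinitely many orbits. If $L$ is sufficiently large in terms of $q$ and $M\le\binom{L+q-5}{q}$, then for almost all positions, the first $q$ moments determine the orbit of almost every $x$.
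\end{thm}

When $G=\Z_M$ and the positions lie on the grid, an observation consists of the entries of the shifted signal indexed by a set $S\subset\Z_M$. This model makes sense for $x\in\R^M$ with $M$ of either parity.

\begin{thm}\label{thm:grid}
For every sufficiently large $M$, there is an explicit set $S\subset\Z_M$ with $|S|\le22M^{1/3}$ for which the first three moments determine the orbit of almost every $x\in\R^M$.
\end{thm}

Section~\ref{sec:reduction} reduces Theorems~\ref{thm:main} and~\ref{thm:higher} to a rank computation, and Section~\ref{sec:rank} carries it out for three moments. Section~\ref{sec:grid} proves Theorem~\ref{thm:grid}. The rank computation for higher moments is in Appendix~\ref{app:higher}.

\subsection{Reduction to the rank of a Jacobian}\label{sec:reduction}

Let $D=M$ for $G=\Z_M$, and $D=M-1$ for the circle. This is the transcendence degree of the ring of invariant polynomials, which is spanned by the monomials appearing in~\eqref{eq:moments}. We treat the $\hx_k$ as $M$ independent variables and consider the Jacobian of $F=(T_1,\ldots,T_q)$, where $q\geq3$.

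\subsubsection{Counting equations}

Suppose that, for given positions, the generic rank of the Jacobian is below $D$. By the constant rank theorem, the fiber of $F$ near almost every real signal is a manifold of dimension greater than $M-D=\dim G$. It therefore meets infinitely many orbits. Since $F$ has at most $\binom{L+q}{q}-1$ distinct entries, this proves the first claim of Theorem~\ref{thm:higher}.

For $q=3$ we count more carefully. All entries of $T_1$ equal $\hx_0$. The diagonal of $T_2$ is constant, so $T_2$ contributes $\binom L2+1$ polynomials. The tensor $T_3$ has $\binom L3+2\binom L2$ entries off its main diagonal, up to symmetry. On the diagonal,
\begin{equation}\label{eq:diagonal}
T_3[a,a,a]=c_0+z_a^Mc_++z_a^{-M}c_- ,
\end{equation}
where $c_0$, $c_+$ and $c_-$ are the sums of $\hx_{k_1}\hx_{k_2}\hx_{k_3}$ over $k_1+k_2+k_3=0$, $M$ and $-M$. The rank is thus at most $\cQ(L)$. For the circle, $c_\pm$ are absent and the rank is at most $\cQ(L)-2$. This proves part~1 of Theorem~\ref{thm:main} for both groups.

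\subsubsection{One more sample gives uniqueness}

\begin{lemma}\label{lem:unique}
Suppose that with $L\ge2$ samples the Jacobian has rank $D$ for generic $z$ and $\hx$. Then, for almost all positions and signals, the moments of $L$ samples leave finitely many orbits, and the moments of $L+1$ samples leave one.
\end{lemma}

\begin{proof}
For almost all positions and real signals, the numbers $z_a$ and $\hx_k$ are algebraically independent over $\Q$. Indeed, each of the countably many nonzero polynomials over $\Q$ restricts to a nonzero real-analytic function of $(t,x)$. Fix such a choice.

By the Jacobian criterion, the entries of $F$ have transcendence degree $D$ over $\Q(z)$. Every invariant monomial $g$ therefore satisfies a polynomial identity $\sum_{i\le n}\phi_i(F)g^i=0$, where the $\phi_i$ have coefficients in $\Q(z)$ and $\phi_n(F)$ is not identically zero. In particular, $\phi_n(F(x))\ne0$. If $F(x')=F(x)$, then $g(x')$ is one of finitely many numbers, all algebraic over $\Q(\hx,z)$. Finitely many invariant monomials separate the real orbits, so the first claim follows.

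Now suppose that $x$ and $x'$ have the same moments for $L+1$ samples. Discarding sample $a$ shows that $g(x')$ is algebraic over $K_a=\Q(\hx,z_b:b\ne a)$. As $K_a$ is algebraically closed in $\Q(\hx,z)$, the monic minimal polynomial of $g(x')$ over $\Q(\hx,z)$ has coefficients in $K_a$. This holds for every $a$, so $g(x')$ is algebraic over $\Q(\hx)$. The equality of the entries $T_3[1,2,3]$ reads
\[
\sum_{k_1+k_2+k_3\equiv0}\big(\hx_{k_1}\hx_{k_2}\hx_{k_3}-\hx'_{k_1}\hx'_{k_2}\hx'_{k_3}\big)z_1^{k_1}z_2^{k_2}z_3^{k_3}=0 .
\]
Its coefficients are algebraic over $\Q(\hx)$, while $z_1,z_2,z_3$ are algebraically independent over that field. Hence all the coefficients vanish.

The ratios $\psi_k=\hx'_k/\hx_k$ thus satisfy $\psi_{k_1}\psi_{k_2}\psi_{k_3}=1$ whenever $k_1+k_2+k_3\equiv0$, and $\psi_0=1$. It follows that $\psi_k=\psi_1^k$, and $|\psi_1|=1$ because both signals are real. For $G=\Z_M$, the triple $(B,B,1)$ also gives $\psi_1^M=1$. In both cases $x'\in Gx$.
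\end{proof}

The proof applies to any positions with algebraically independent $z_a$. By the Lindemann--Weierstrass theorem, one may take the numbers $2\pi t_a$ to be square roots of distinct primes.

\subsection{The rank for three moments}\label{sec:rank}

\subsubsection{Separating positive and negative frequencies}

The first moment depends only on $\hx_0$, and contributes one to the rank. It remains to differentiate $T_2,\ldots,T_q$ with respect to the other variables. We do so at
\begin{equation}\label{eq:point}
\hx_0=0,\qquad \hx_k=\epsilon^k\alpha_k,\qquad \hx_{-k}=\epsilon^k\beta_k\qquad(1\le k\le B),
\end{equation}
and let $\epsilon\to0$. For $1\le k\le B$, a monomial of $\partial T_d/\partial\hx_{-k}$ has indices with $k_2+\cdots+k_d\equiv k$, and has order $\sum|k_i|$ in $\epsilon$. Since $M-k>k$, this order is at least $k$, with equality exactly when all the indices are positive and sum to $k$. Consequently,
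\begin{equation}\label{eq:v}
\Big(\frac{\epsilon^{-k}}{d}\frac{\partial T_d}{\partial\hx_{-k}}\Big)_{d=2}^q\longrightarrow
v_k:=\Big(e_{-k}\,[u^k]\Big(\sum_{j\ge1}\alpha_je_ju^j\Big)^{d-1}\Big)_{d=2}^q .
\end{equation}
The derivative with respect to $\hx_k$ gives in the same way a vector $v_{-k}$, obtained from $v_k$ by replacing $\alpha$ with $\beta$ and $z$ with $1/z$. The vectors $v_1$ and $v_{-1}$ are proportional, so we omit $v_{-1}$.

These vectors do not depend on $G$ or $B$. Their linear independence will be understood over the field of rational functions in $z,\alpha,\beta$. It implies the generic independence of the corresponding columns of the Jacobian. For $q=3$,
\begin{equation}\label{eq:v3}
v_k=\Big(\alpha_k\,e_{-k}e_k,\ \ e_{-k}\sum_{i+j=k,\ i,j\ge1}\alpha_i\alpha_j\,e_ie_j\Big).
\end{equation}
The central step of the analysis is the following.

\begin{prop}\label{prop:rank}
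Let $q=3$ and $L\ge3$. If $P+P'=\cQ(L)-2$ and $|P-P'|\le1$, then the vectors $v_1,\ldots,v_P,v_{-2},\ldots,v_{-P'}$ are linearly independent.
\end{prop}

\subsubsection{A family of quadratic tensors}

We will reduce Proposition~\ref{prop:rank} to a sequence of problems about symmetric matrices. Set
\[
m_0=\binom L2+1,\qquad m_r=\binom{L-r+1}{2}\quad(1\le r\le L),
\]
and write $E_I=E/\operatorname{span}\{e_i:i\in I\}$ for $I\subset\Z$.

\begin{lemma}\label{lem:quadratic}
Let $|I|=r\le L-1$ and $p\in\Z$. Let $K$ be a set of $m_r$ integers such that every $k\in K$ satisfies $-k<k-p$ and $I\subset(-k,k-p)$. Then the tensors $e_{-k}e_{k-p}$, $k\in K$, are linearly independent in $\Sym^2E_I$.
\end{lemma}

\begin{proof}
Let $i_1<\cdots<i_r$ be the elements of $I$. For $1\le a\le L-r$, let $\lambda_a(f)$ be the minor of the matrix $(e_{i_1},\ldots,e_{i_r},f)$ in rows $a,\ldots,a+r$. This is a linear functional on $E_I$. It suffices to find a nonzero maximal minor of the matrix with rows $a\le b$, columns $k\in K$, and entries
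\begin{equation}\label{eq:entry}
\lambda_a(e_{-k})\lambda_b(e_{k-p})+\lambda_b(e_{-k})\lambda_a(e_{k-p}).
\end{equation}
Substitute $z_a=\omega^{2^a}$ and compare degrees in $\omega$. Put $i_0=-k$ and $i_{r+1}=k-p$. By the rearrangement inequality, each of the following determinants has a unique term of highest degree, and
\[
\deg\lambda_a(e_{-k})=\sum_{j=0}^r i_j2^{a+j},\qquad
\deg\lambda_a(e_{k-p})=\sum_{j=0}^r i_{j+1}2^{a+j}.
\]
The second degree minus the first is strictly increasing in $a$. So the first term of~\eqref{eq:entry} dominates if $a<b$, and the two terms are equal if $a=b$. In either case the entry has degree
\[
k\,(2^{b+r}-2^a)+\kappa_{ab},
\]
where $\kappa_{ab}$ does not depend on $k$. The slopes $2^{b+r}-2^a$ take exactly $m_r$ distinct values. Select one row for each value. By the rearrangement inequality again, the resulting determinant has a unique term of highest degree, so it is nonzero.
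\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:rank}}

We repeatedly use one observation. Suppose that a variable occurs in only one vector of a family, and occurs there linearly. To prove independence, we may then replace that vector by the coefficient of the variable: each maximal minor of the new family is a coefficient of the corresponding old minor.

\emph{Step 1: dividing the columns into blocks.}
There will be one quadratic block, of size $m_*=\binom L2$, and $L$ cubic blocks, of sizes $m_0,\ldots,m_{L-1}$. The sizes add up to
\[
\binom L2+\binom L2+1+\binom{L+1}{3}=\cQ(L)-4=(P-1)+(P'-1).
\]
Each block is assigned to the positive or to the negative frequencies. Form the pairs
\[
(m_0,m_1),\quad(m_*,m_2),\quad(m_3,m_4),\quad(m_5,m_6),\ \ldots,
\]
completing the last pair by $m_L=0$ if needed, and assign the two members of each pair to opposite sides. The differences within the pairs are $1$ and the positive numbers among $L-1,L-3,\ldots$. In increasing order, each is at most one more than the sum of its predecessors. Their subset sums therefore fill an interval, and the pairs can be oriented so that the two totals differ by at most one. By parity, and after exchanging the sides if necessary, the positive total is $P-1$ and the negative total is $P'-1$.

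\emph{Step 2: the quadratic block.}
Suppose that this block is positive; the other case is symmetric. By~\eqref{eq:v3}, the variable $\alpha_P$ occurs only in $v_P$, which we replace by $(e_{-P}e_P,0)$. Then $\alpha_{P-1}$ occurs only in $v_{P-1}$, and so on. We treat the top $m_*$ positive columns in this way. Together with $v_1$, they have zero cubic part, and they are independent by Lemma~\ref{lem:quadratic} with $I=\emptyset$ and $p=0$. It remains to show that the cubic parts of the other columns are independent.

\emph{Step 3: the cubic blocks.}
We remove these blocks in the order $r=0,\ldots,L-1$. Suppose that $p-1$ positive and $p'-1$ negative cubic blocks have been removed, so that $r=p+p'-2$, and let
\[
I=\{1,\ldots,p-1\}\cup\{-1,\ldots,-(p'-1)\}.
\]
We maintain the following situation. The remaining positive indices form an interval starting at $2p$, and the absolute values of the remaining negative indices form an interval starting at $2p'$. It suffices to show that the remaining columns are independent in $\Sym^3E_I$. This is the situation for $r=0$.

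Suppose, by symmetry, that block $r$ is positive. In $\Sym^3E_I$, the positive column $k$ equals
\[
e_{-k}\sum_{i+j=k,\ i,j\ge p}\alpha_i\alpha_j\,e_ie_j .
\]
Let $K$ consist of $2p$, $2p+1$, and the top $m_r-2$ remaining positive indices. For the last block, which has size one, let $K=\{2p\}$. The columns $k=2p$ and $k=2p+1$ are nonzero multiples of
\begin{equation}\label{eq:block}
e_p\cdot e_{-k}e_{k-p}.
\end{equation}
If $k\ge2p+2$ is the top index, then $\alpha_{k-p}$ occurs only in column $k$. It occurs linearly, with coefficient $2\alpha_p$ times~\eqref{eq:block}. Working downwards, we may therefore replace every column $k\in K$ by~\eqref{eq:block}.

We check that $p'\le2p$. This is clear for $r\le1$. For $r\ge2$, the pairing in Step~1 gives $p,p'\ge2$ and $|p-p'|\le2$. Hence $I\subset(-k,k-p)$ for all $k\ge2p$, and Lemma~\ref{lem:quadratic} applies. Moreover $e_p\ne0$ in $E_I$, because any $L$ of the vectors $e_k$ are independent. So the tensors~\eqref{eq:block}, $k\in K$, are independent.

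These tensors vanish in $\Sym^3E_{I\cup\{p\}}$. It thus suffices to show that the other remaining columns are independent in that quotient, which is the situation for $r+1$. After $L$ blocks no columns remain. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

By Lemma~\ref{lem:unique}, we must show that the Jacobian has rank $D$ in the range of part~2. If $M\le\cQ(L)-1$, then $2B\le\cQ(L)-2$, and Proposition~\ref{prop:rank} shows that
\begin{equation}\label{eq:family}
v_1,\ldots,v_B,v_{-2},\ldots,v_{-B}
\end{equation}
are independent. Counting $\hx_0$, the rank is at least $2B=M-1$. This settles the case of continuous shifts.

For $G=\Z_M$ we need one more column. Since $L\ge3$, equation~\eqref{eq:diagonal} lets us replace the diagonal of $T_3$ by $c_0,c_+,c_-$. Write $\alpha(u)=\sum_{j=1}^B\alpha_ju^j$ and
\[
b(\alpha)=[u^{B+1}]\alpha(u)^2,\qquad c(\alpha)=[u^M]\alpha(u)^3 .
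\]
Three indices in $[-B,B]$ that sum to $M$ are all positive. Hence, at the point~\eqref{eq:point}, we have $c_+=\epsilon^Mc(\alpha)$ and $c_-=\epsilon^Mc(\beta)$. In the rows $c_\pm$, the scaled column with limit $v_k$ is $O(\epsilon^{M-2|k|})$.

As the extra column, take $\epsilon^{-M}\sum_kk\hx_k\,\partial F/\partial\hx_k$. This derivation kills the monomials whose indices sum to zero. All the other monomials have order at least $M$, so the column has a limit. In the rows $(c_+,c_-)$, that limit is a nonzero multiple of $(c(\alpha),-c(\beta))$, while the other columns tend to zero there. Thus, whenever the vectors~\eqref{eq:family} are independent, the rank is $M$.

Only the case $M=\cQ(L)$ remains. Multiply the rows $c_\pm$ by $\epsilon^{-1}$ and the extra column by $\epsilon$. A kernel vector of the limiting matrix, with its last coordinate $h_*$ suitably scaled, satisfies
\[
\sum_kh_kv_k=0,\qquad h_{-B}\,b(\alpha)+h_*c(\alpha)=0,\qquad h_B\,b(\beta)-h_*c(\beta)=0 .
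\]
By Proposition~\ref{prop:rank} with $(P,P')=(B-1,B)$, the vectors~\eqref{eq:family} other than $v_B$ are independent. A nonzero kernel vector can therefore be normalized so that $h_B=1$, and then
\[
h_{-B}\,b(\alpha)\,c(\beta)=-b(\beta)\,c(\alpha).
\]
The variable $\alpha_B$ occurs only in $v_B$, so $h_{-B}$ is a polynomial in $\alpha_B$ over the field of the other variables. Hence $b(\alpha)$ divides $c(\alpha)$ as a polynomial in $\alpha_B$. However,
\[
b(\alpha)=2\alpha_1\alpha_B+R,\qquad c(\alpha)=3\alpha_1\alpha_B^2+3R\alpha_B+R',
\]
where $R$ and $R'$ are polynomials in $\alpha_2,\ldots,\alpha_{B-1}$, and $R\ne0$ because $B\ge7$. At the root of $b$, the value of $c$ is $R'-3R^2/(4\alpha_1)\ne0$. This contradiction shows that the rank is $M$. \qed

\subsection{Samples on the grid}\label{sec:grid}

Positions on the grid leave no free parameters, so both the rank and the uniqueness need new arguments. We now index signals by integers modulo $M$. Up to a factor $M$, the third moment consists of the auto-correlations
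\[
\Gamma(i,j,l)=\sum_{t}x[t+i]\,x[t+j]\,x[t+l],\qquad i,j,l\in S,
\]
which do not change when $i,j,l$ are translated together.

\subsubsection{A family of test signals}

Let $n\ge20$. Set $\nu_0=8n+1$ and $\nu_{i+1}=\nu_i+2n+i$ for $0\le i\le2n$, so that $\nu_n\le3n^2$ and $\nu_{2n+1}\le7n^2$. Let $w$ and $w'$ be the indicators of $\{\nu_0,\ldots,\nu_n\}$ and $\{\nu_{n+1},\ldots,\nu_{2n+1}\}$, and let $\delta_t$ be the indicator of $\{t\}$. We use the signals
\begin{equation}\label{eq:test}
x=\gamma\delta_0+\gamma'\delta_1+\lambda w+\lambda'w' .
\end{equation}

\begin{lemma}\label{lem:comb}
Let $x$ be as in~\eqref{eq:test}, and let $M$ exceed the last point of its support by more than $8n$. For every $t\in[4n+1,4n+2n^2]$ there are $1\le i<j\le8n$, depending only on $n$ and $t$, such that
\[
x[\,\cdot+i]\;x[\,\cdot+j]=\lambda^2\delta_t .
\]
The same holds with $\lambda'$ in place of $\lambda$ on another interval of $2n^2$ integers in $[0,7n^2]$.
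\end{lemma}

\begin{proof}
Among the points $0,1,\nu_0,\ldots,\nu_{2n+1}$, each difference $2n+r$ with $0\le r\le2n$ occurs only between $\nu_r$ and $\nu_{r+1}$. For $1\le i\le4n$ and $j=i+2n+r$, the product is therefore $x[\nu_r]x[\nu_{r+1}]\,\delta_{\nu_r-i}$. As $r$ runs over $[0,n-1]$, the points $\nu_r-i$ fill an interval of length at least $2n^2$ starting at $4n+1$. For $\lambda'$, use $r\in[n+1,2n]$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:grid}}

Take $n=\lceil M^{1/3}/3\rceil$ and
\[
S=\{0,\ldots,8n\}\ \cup\ \{jn:|j|\le15n\}\ \cup\ \{jn^2:0\le j<M/n^2\}.
\]
Then $|S|\le38n+M/n^2+3\le22M^{1/3}$ for large $M$. We apply the next lemma, proved in Appendix~\ref{app:continuation}, to the first three moments.

\begin{lemma}\label{lem:continuation}
Let $F$ be a proper, shift-invariant polynomial map from $\R^M$ to a Euclidean space. Let $\Sigma$ be the set where its differential is not injective. Suppose that $\dim\Sigma\le M-2$, and that the fiber of $F$ through some point outside $\Sigma$ is a single orbit. Then the fiber through almost every point is a single orbit.
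\end{lemma}

Call an index $v$ \emph{near} if $|v|<15n^2$, and \emph{far} if $15n^2\le v\le M-15n^2$. We first describe the Jacobian at the test signals.

\emph{Far columns.}
Let $v$ be far. Choose $t$ in the first interval of Lemma~\ref{lem:comb} so that $l=v-t$ is a multiple of $n^2$, and take the corresponding $i,j$. Then $i,j,l\in S$. Both $l-i$ and $l-j$ lie in $(7n^2,M-7n^2)$, so neither is a difference of two support points. Consequently, at the signals~\eqref{eq:test}, the differential of $\Gamma(i,j,l)$ is
\begin{equation}\label{eq:far}
h\mapsto\lambda^2h[v].
\end{equation}
Another entry of the third moment likewise has differential $h\mapsto\lambda'^2h[v]$.

\emph{Near columns.}
We claim that these columns are independent at every nonzero complex signal $\gamma\delta_0+\gamma'\delta_1$. For $|d|\le15n^2$, the values $\Gamma(0,0,d)$ and $\Gamma(0,1,d)$ are entries of the third moment: translate by the integer in $[0,n)$ that moves $d$ to a multiple of $n$. Let $h$ be supported on the near indices and be annihilated by their differentials.

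If $\gamma'=0$, the differential of $\Gamma(0,0,d)$ is a nonzero multiple of $h[d]$, so $h=0$. If $\gamma=0$, the same holds with $h[d+1]$. Suppose that $\gamma\gamma'\ne0$. Then $\Gamma(0,1,d)$ gives $h[d]=0$ for $d\notin\{-1,0,1,2\}$, after which $\Gamma(0,0,\pm2)$ gives $h[2]=h[-1]=0$. Finally, on the plane spanned by $\delta_0$ and $\delta_1$, the functions $\Gamma(0,0,\pm1)$ equal $\gamma^2\gamma'$ and $\gamma\gamma'^2$. Their differentials are independent, so $h=0$.

\emph{The dimension of $\Sigma$.}
Let $g$ be the greatest common divisor, over $\C$, of the maximal minors of the Jacobian. It is homogeneous. Let $\mu$ be any maximal minor of the near columns. Restrict both to the four-dimensional space~\eqref{eq:test}. By~\eqref{eq:far}, $g$ divides $\lambda^{2f}\mu$ and $\lambda'^{2f}\mu$ there, where $f$ is the number of far indices. So it divides $\mu$.

By the preceding claim, $g$ has no zero on the complex plane $\lambda=\lambda'=0$ except possibly the origin. Being homogeneous, it is constant. The common complex zeros of the minors thus have codimension at least two, and $\dim\Sigma\le M-2$.

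\emph{One signal that is determined.}
Let $x_\epsilon=\delta_0+\epsilon w$. For small $\epsilon>0$, the near columns are independent by continuity, so~\eqref{eq:far} gives $x_\epsilon\notin\Sigma$. Suppose that, along a sequence $\epsilon\to0$, some real signal $x'_\epsilon$ outside the orbit of $x_\epsilon$ has the same moments. Its sum of squares and its sum of cubes both tend to one. After a shift, therefore, $x'_\epsilon\to\delta_0$.

Write $x'_\epsilon-x_\epsilon=\eta=\eta_{\rm near}+\eta_{\rm far}$ and $\rho=\epsilon+\|\eta\|$, so that $\eta\ne0$ and $\rho\to0$. For near $d$, the terms of $\Gamma(0,0,d)$ that involve $x[0]$ are $x[0]^2x[d]+x[0]x[-d]^2$ if $d\neq0$, and $x[0]^3$ if $d=0$. They change by $\eta[d]$, respectively $3\eta[0]$, up to $o(\|\eta_{\rm near}\|)$. The other terms change by $O(\rho^2\|\eta\|)$. Hence
\[
\|\eta_{\rm near}\|=O(\rho^2\|\eta\|),\qquad \|\eta_{\rm far}\|\sim\|\eta\| .
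\]
Since $x_\epsilon$ vanishes on the far indices, the sums of squares and cubes give
\[
2\eta[0]+\|\eta_{\rm far}\|^2=o(\|\eta_{\rm near}\|),\qquad
3\eta[0]+O(\|\eta_{\rm far}\|^3)=o(\|\eta_{\rm near}\|).
\]
Eliminating $\eta[0]$ yields $\|\eta\|^2=o(\rho^2\|\eta\|)$, and so $\|\eta\|=o(\epsilon^2)$. On the other hand, \eqref{eq:far} and Taylor's formula give $\epsilon^2\|\eta_{\rm far}\|=O(\|\eta\|^2)$, that is, $\epsilon^2=O(\|\eta\|)$. This is a contradiction. The fiber through $x_\epsilon$ is therefore a single orbit for small $\epsilon>0$, and Lemma~\ref{lem:continuation} applies. \qed

\section{A linear-algebraic algorithm}\label{sec:algorithm}

The preceding proofs give no efficient way to solve the moment equations. With more samples, the equations can be made linear. Let $G=\Z_M$, $n=\lceil\sqrt M/2\rceil$, and
\begin{equation}\label{eq:S2}
S=\{0,\ldots,10n-1\}\cup\{2nj:0\le j\le2n\}\pmod M,
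\end{equation}
so that $|S|\le6\sqrt M+12$. Fourier indices are now taken modulo $M$, and $\zeta=e^{2\pi\iota/M}$.

For $0\le i,j\le8n$ and any $l\in[0,M)$, a translation by an integer in $[0,2n)$ moves $i,j,l$ into $S$. The moments therefore give the mean, the power spectrum, and $\Gamma(i,j,l)$ for all $l$. Let $p_{ij}[t]=x[t+i]x[t+j]$. A Fourier transform in $l$ gives $\hat p_{ij}[k]\hx_{-k}$. If no $\hx_k$ vanishes, we thus know
\[
H_{ij}[k]=\hat p_{ij}[k]/\hx_k .
\]
Now take the first Fourier coefficient of the identity $p_{00}p_{ij}=p_{0i}p_{0j}$. It shows that the vector $\xi_k=\hx_k\hx_{1-k}$ solves the linear system
\begin{equation}\label{eq:system}
\begin{aligned}
\sum_k\big(H_{00}[1-k]H_{ij}[k]-H_{0i}[1-k]H_{0j}[k]\big)\xi_k&=0, &&1\le i,j\le8n,\\
\xi_k-\xi_{1-k}&=0, &&0\le k<M.
\end{aligned}
\end{equation}
The algorithm has three steps.
\begin{enumerate}
\item Compute a nonzero solution $\xi$ of~\eqref{eq:system}.
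\item Set $r_k=\xi_k/|\hx_{k-1}|^2$, and rescale $\xi$ so that $\prod_kr_k=1$.
\item Return the signal whose $k$-th Fourier coefficient is $\hx_0r_1\cdots r_k$.
\end{enumerate}

\begin{thm}\label{thm:algorithm}
Let $M$ be sufficiently large. For almost every $x\in\R^M$, the algorithm returns a circular shift of $x$ from the exact first three moments of the entries~\eqref{eq:S2}. It uses $O(M^3)$ arithmetic operations and one extraction of an $M$-th root.
\end{thm}

\begin{proof}
Suppose that the solution space of~\eqref{eq:system} is one-dimensional. Then $r_k=\kappa\hx_k/\hx_{k-1}$ for some $\kappa$, and Step~2 forces $\kappa^M=1$. The output $\kappa^k\hx_k$ is a shift of $x$. The system has $O(M)$ equations in $M$ unknowns, which gives the running time.

To find the dimension, make the invertible substitution $\xi_k=\hx_k\hx_{1-k}\sum_dC_d\zeta^{kd}$. The system becomes
\begin{equation}\label{eq:C}
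\sum_dC_d\sum_t\zeta^{-t}\big(p_{00}[t]\,p_{ij}[t+d]-p_{0i}[t]\,p_{0j}[t+d]\big)=0,\qquad C_{-d}=\zeta^dC_d .
\end{equation}
The column of $C_0$ is zero. The coefficients are polynomials in $x$, so it suffices to find one signal at which the other $M-1$ columns are independent.

Take $x=\gamma\delta_0+w$, which satisfies the hypothesis of Lemma~\ref{lem:comb} for large $M$. The support of $w$ is at cyclic distance more than $8n$ from $0$, so $p_{ij}$ does not involve $\gamma$ when $i\ne j$. In the first family of equations in~\eqref{eq:C}, divide those with $i=j$ by $\gamma^4$ and the others by $\gamma^2$. As $\gamma\to\infty$, they tend to
\[
C_{-i}=0\quad(1\le i\le8n),\qquad \sum_dC_d\,w[d+i]\,w[d+j]=0\quad(i\ne j).
\]
By Lemma~\ref{lem:comb}, the latter give $C_d=0$ for $4n<d\le4n+2n^2$. Since $2n^2\ge M/2$ and $C_{-d}=\zeta^dC_d$, we obtain $C_d=0$ for every $d\ne0$. The columns are independent in the limit, and hence for large $\gamma$.
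\end{proof}

For empirical moments, Step~1 can use the right singular vector of the smallest singular value. The output orbit is then continuous at the exact moments of almost every signal, so the estimator is consistent when $N/\sigma^6\to\infty$.

\section{Discussion}

\paragraph{Super-resolution limits.}
Theorem~\ref{thm:main} is exact for recovery up to finitely many orbits. For unique recovery it leaves a gap of one sample, and we do not know whether a single spare equation is enough. The exact threshold for $q\ge4$ and the best constant for samples on the grid also remain open.

\paragraph{Stability.}
Our results concern identifiability and the exponent of $\sigma$ at fixed $M$. They do not bound the conditioning of the moment equations, and we report no numerical experiments. In particular, as the positions approach a regular pattern, the additional equations become nearly dependent. Choosing positions that minimize the estimation error is a separate design problem.

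\paragraph{Computational limits.}
For well-chosen samples, identification begins at $L\asymp M^{1/3}$, and polynomial-time recovery is possible at $L\asymp M^{1/2}$. This does not contradict the barrier conjectured in~\cite{BJLSS}, which concerns equal spacing. Whether some pattern admits an efficient algorithm with $L=o(\sqrt M)$ is open.

\begin{thebibliography}{99}
\bibitem{APS17} E.~Abbe, J.~M.~Pereira, and A.~Singer. Sample complexity of the Boolean multireference alignment problem. In \emph{IEEE ISIT}, 2017.
\bibitem{APS18} E.~Abbe, J.~M.~Pereira, and A.~Singer. Estimation in the group action channel. In \emph{IEEE ISIT}, 2018.
\bibitem{BKBE} A.~Balanov, J.~Katz, T.~Bendory, and D.~Edidin. Projected multi-reference alignment. arXiv:2605.25533, 2026.
\bibitem{BBKNPW} A.~S.~Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S.~Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.
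\bibitem{BNR} A.~S.~Bandeira, P.~Rigollet, and J.~Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.
\bibitem{BEK} T.~Bendory, D.~Edidin, and S.~Kreymer. Signal recovery from a few linear measurements of its high-order spectra. arXiv:2103.01551, 2021.
\bibitem{BJLSS} T.~Bendory, A.~Jaffe, W.~Leeb, N.~Sharon, and A.~Singer. Super-resolution multi-reference alignment. \emph{Inf. Inference}, 11, 2022. arXiv:2006.15354.
\bibitem{DL} L.~De~Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.
\bibitem{Draisma} J.~Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra}, 212, 2008.
\bibitem{GHT} S.~J.~Gortler, A.~D.~Healy, and D.~P.~Thurston. Characterizing generic global rigidity. \emph{Amer. J. Math.}, 132, 2010.
\bibitem{PV10} P.~Pal and P.~P.~Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Trans. Signal Process.}, 58, 2010.
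\bibitem{PV12} P.~Pal and P.~P.~Vaidyanathan. Multiple level nested array: an efficient geometry for $2q$th order cumulant based array processing. \emph{IEEE Trans. Signal Process.}, 60, 2012.
\bibitem{PWBRS} A.~Perry, J.~Weed, A.~S.~Bandeira, P.~Rigollet, and A.~Singer. The sample complexity of multireference alignment. \emph{SIAM J. Math. Data Sci.}, 1, 2019.
\bibitem{RBO} E.~Romanov, T.~Bendory, and O.~Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
\bibitem{Tanigawa} S.~Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B}, 113, 2015.
\bibitem{WT} Y.~Wang and Z.~Tian. Third-order statistics reconstruction from compressive measurements. arXiv:2007.15202, 2020.
\bibitem{WW} T.~Weicht and A.~S.~Wein. Beyond frequency marching: orbit recovery in dihedral and projected multireference alignment. arXiv:2606.11701, 2026.
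\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:higher}}\label{app:higher}

The first claim was proved in Section~\ref{sec:reduction}. For the second, we add one sample at a time. Index the coordinates of~\eqref{eq:v} by multisets $\tau$ of samples, with $2\le|\tau|\le q$. Up to the factor $1/|\tau|$, for $k>0$,
\begin{equation}\label{eq:coordinates}
v_k[\tau]=\sum_{a\in\tau}z_a^{-k}\,[u^k]\prod_{b\in\tau\setminus\{a\}}\alpha(z_bu),
\end{equation}
where $\alpha(u)=\sum_{j\ge1}\alpha_ju^j$ and elements are counted with multiplicity. Call $(P,P')$ \emph{attainable} with $L$ samples if $v_1,\ldots,v_P,v_{-2},\ldots,v_{-P'}$ are independent for generic $z$ and generic polynomials $\alpha,\beta$ of degree at most $\min(P,P')$. This notion is symmetric in $P$ and $P'$. Let $n_L=\binom{L+q-2}{q-1}$ be the number of multisets of $q-1$ samples.

\begin{lemma}\label{lem:extend}
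Let $(P,P')$ be attainable with $L$ samples, where $q\le P\le P'$. If $n\le\min(n_L,P/4)$, then $(P+n,P')$ is attainable with $L+1$ samples.
\end{lemma}

\begin{proof}
Keep $\alpha$ and $\beta$ of degree at most $P$, and let $z_{L+1}=\epsilon\downarrow0$. Besides the old rows, use the rows $\tau\cup\{L+1\}$, where $\tau$ is a multiset of $q-1$ old samples. By~\eqref{eq:coordinates}, the entry of such a row in a column $k>0$ is
\[
\epsilon^{-k}\,[u^k]\prod_{b\in\tau}\alpha(z_bu)+O(1).
\]
In the negative columns it is $O(\epsilon^{-P})$, because $\deg\beta\le P$. Multiply the new rows by $\epsilon^{P+1/2}$, and each new column $k\in(P,P+n]$ by $\epsilon^{k-P-1/2}$. The limit is block diagonal. One block is the old matrix, and the other has entries $[u^k]\prod_{b\in\tau}\alpha(z_bu)$.

It suffices to find one $\alpha$ for which the second block has rank $n$. Let $j=\lfloor(P+1)/(q-1)\rfloor\ge1$ and $\alpha(u)=u^j\sum_{i=0}^{P-j}u^i/i!$. Since $(q-2)j\ge P/4\ge n$, the number $i=k-(q-1)j$ lies in $[0,P-j]$ for every new column. The entry is therefore
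\[
\frac1{i!}\Big(\prod_{b\in\tau}z_b\Big)^{j}\Big(\sum_{b\in\tau}z_b\Big)^{i}.
\]
The $n_L$ sums $\sum_{b\in\tau}z_b$ are distinct and nonzero for generic $z$. So the block is a scaled Vandermonde matrix of rank $n$.
\end{proof}

By Proposition~\ref{prop:rank}, the pair $(4q,4q)$ is attainable with some number of samples. Starting there, always extend the smaller coordinate as far as Lemma~\ref{lem:extend} allows. Let $b_L$ be the smaller coordinate when $L$ samples are in use. Then
\[
b_{L+2}\ge b_L+\min(n_L,b_L/8).
\]
For large $L$ we have $(L+2)^q\le\frac98L^q$, and for small $c>0$ we have $c\big((L+2)^q-L^q\big)\le n_L$. Induction thus gives $b_L\ge cL^q$ for some $c>0$. In particular $b_L\ge4n_L$ for large $L$, and from then on every step adds $n_L$ columns.

With $L$ samples, the sum of the two coordinates is therefore at least $\binom{L+q-2}{q}-O_q(1)$, and their difference is at most $n_{L-1}$. Hence, for large $L$,
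\[
2b_L\ge\binom{L+q-3}{q}-O_q(1)\ge\binom{L+q-4}{q}.
\]
If $M\le\binom{L+q-4}{q}$, the vectors~\eqref{eq:family} are thus independent. The Jacobian then has rank $D$; for $G=\Z_M$ we use the extra column of Section~\ref{sec:finish}. Applying this with $L-1$ samples, Lemma~\ref{lem:unique} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:continuation}}\label{app:continuation}

Since $F$ is proper, the semialgebraic set $F^{-1}(F(\Sigma))$ is closed. Its dimension is at most $M-2$, because $F$ is locally injective outside $\Sigma$. Its complement $\Omega$ is therefore open, connected, and of full measure. For $x\in\Omega$, the map $F$ embeds a neighborhood of $x$ as an $M$-dimensional analytic manifold. Let $Y_x$ be the germ of this manifold at $F(x)$.

Suppose that $x\in\Omega$ and $F(x')=F(x)$, so that $x'\in\Omega$. Let $\phi$ be an analytic map near $F(x)$ whose zero set is $Y_{x'}$. On a small ball around $x$, the map $\phi\circ F$ vanishes either identically or only on a null set. In the first case $Y_x=Y_{x'}$. In the second, only a null set of points near $x$ share their image with a point near $x'$.

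Let $W$ be the set of $x\in\Omega$ for which some $x'\notin Gx$ satisfies $F(x')=F(x)$ and $Y_{x'}=Y_x$. This set is open. To see that it is closed in $\Omega$, let $x_j\in W$ converge to $x\in\Omega$. By properness, we may assume that the corresponding points $x'_j$ converge to some $x'$. We have $x'\notin Gx$, since $F$ is injective near each point of $Gx$. For large $j$, the map $\phi\circ F$ vanishes on a neighborhood of $x_j$, so $Y_x=Y_{x'}$. Hence $x\in W$.

The point in the hypothesis lies in $\Omega\setminus W$. As $\Omega$ is connected, $W$ is empty. The second case above therefore holds at every pair $(x,x')$ with $x\in\Omega$, $x'\notin Gx$ and $F(x')=F(x)$. Countably many neighborhoods cover the set of these pairs, so their first coordinates form a null set. \qed

\end{document}
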